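# Optimal Approximation Ratios at Every Budget for Monotone Submodular Maximization on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many allocation problems ask for at most $r$ copies from a supply $\mathbf b$ of $n$ items so as to maximize a monotone submodular function. For DR-submodular functions, Schiabel, Kungurtsev and Mareček gave a randomized algorithm whose ratio approaches $1-1/\mathrm e$. We determine the best possible ratio as a function of $c=r/\|\mathbf b\|_1$. It is $1-(1-c)^{1/c}$ for $c\le 1/2$ and $1-(1-c)/(1+2\sqrt{c(1-c)})$ for $c\ge 1/2$. Even for set functions, matching bounds were known only when $1/c$ is an integer. For fixed $c$ and $\varepsilon$, our algorithms come within $\varepsilon$ of this ratio with $O(n)$ queries. They do not need diminishing returns if every capacity is small compared with $r$. For DR-submodular functions with a few large capacities, we obtain a sharper ratio and show that it too is optimal.

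## 1 Introduction

In budget allocation and related problems [5], one decides how many copies of each element of a ground set $\mathcal V=\{1,\dots,n\}$ to select. The objective is then a function $f$ on the integer box $\mathbf 0\preccurlyeq\mathbf x\preccurlyeq\mathbf b$. It is *lattice submodular* if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\wedge\mathbf y)+f(\mathbf x\vee\mathbf y)$$
for all $\mathbf x,\mathbf y$. It is *DR-submodular* if $f(\mathbf x+\mathbf 1_e)-f(\mathbf x)$ is non-increasing in $\mathbf x$ for each $e$. The second property implies the first.

We study the problem
$$\mathrm{OPT}=\max\{f(\mathbf x):\ \mathbf x\in\mathbb Z_+^{\mathcal V},\ \mathbf x\preccurlyeq\mathbf b,\ \|\mathbf x\|_1\le r\},$$
where $f$ is monotone, lattice submodular, satisfies $f(\mathbf 0)=0$, and is given by a value oracle. Without loss of generality, $1\le b_e\le r\le\|\mathbf b\|_1$.

The main theorem of Schiabel, Kungurtsev and Mareček [1] gives, for DR-submodular $f$, the ratio $1-1/\mathrm e-\bar t\varepsilon$ with probability above $1/2$. Here $\bar t$ depends on $n$ and on a sample size. The constant $1-1/\mathrm e$ is a barrier only as the *density* $c=r/\|\mathbf b\|_1$ tends to zero. We ask for the best ratio for the given $\mathbf b$ and $r$.

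### 1.1 Our Results

Define
$$\rho(c)=\begin{cases}1-(1-c)^{1/c}, & 0<c\le 1/2,\\[1mm] 1-\dfrac{1-c}{1+2\sqrt{c(1-c)}}, & 1/2\le c\le 1.\end{cases}$$
This function increases from $1-1/\mathrm e$ to $1$, and $\rho(1/2)=3/4$. We prove the following.

- For every DR-submodular instance, the ratio $\rho(c)-\varepsilon$ is achieved with probability $1-\eta$ using $O_\varepsilon(n\log(2/c)\log(2/\eta))$ queries (Theorem 2 and Proposition 1).
- The same holds without diminishing returns if $\|\mathbf b\|_\infty\le(\varepsilon/64)^2r$ (Theorem 1). Some condition of this kind is necessary.
- For every $\mathbf b$ and $r$, the ratio $\rho(c)+\varepsilon$ requires a number of queries exponential in $r/\|\mathbf b\|_\infty$, even for DR-submodular functions (Theorem 3).
- If a small set $H$ of elements has large capacities, the threshold for DR-submodular functions is an explicit number $\rho_H\ge\rho(c)$ (Theorems 2 and 3).

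To our knowledge, the ratio for $1/2<c<1$ is new even for set functions. So is the hardness bound for $c<1/2$ with $1/c\notin\mathbb Z$. Together they close the gap left by Filmus, Schwartz and Smal [2].

## 2 Background and Notation

**Notation.** Write $N=\|\mathbf b\|_1$, $B=\|\mathbf b\|_\infty$, $\mathbf x(A)=\sum_{e\in A}x_e$ and $y_+=\max\{y,0\}$. The vector $\mathbf x[e\leftarrow\ell]$ is $\mathbf x$ with coordinate $e$ set to $\ell$. By $\mathbf x^*$ we denote any optimal solution with $\|\mathbf x^*\|_1=r$.

We use two standard facts. For $\mathbf x\preccurlyeq\mathbf y$,
$$f(\mathbf x\vee\mathbf v)-f(\mathbf x)\ge f(\mathbf y\vee\mathbf v)-f(\mathbf y),\tag{1}$$
$$\ell\mapsto f(\mathbf x[e\leftarrow\ell])-f(\mathbf y[e\leftarrow\ell])\ \text{ is non-decreasing.}\tag{2}$$
For (1), apply submodularity to $\mathbf x\vee\mathbf v$ and $\mathbf y$, and then use monotonicity. For (2), apply it to $\mathbf x[e\leftarrow\ell+1]$ and $\mathbf y[e\leftarrow\ell]$. Telescoping (1) gives
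$$f(\mathbf v)-f(\mathbf x)\le\sum_e\big(f(\mathbf x\vee v_e\mathbf 1_e)-f(\mathbf x)\big).\tag{3}$$

**Definitions.** For $\sigma,a\in[0,1]$, with $0^0=1$, put
$$\beta(\sigma,a)=\begin{cases}1-\sigma^a,& a\le1/2,\\ (1-\sqrt\sigma)^2+2\sqrt\sigma(1-\sqrt\sigma)\,a,& a\ge1/2.\end{cases}$$
Informally, this is the fraction of the supply needed to obtain $1-\sigma$ times the value of an unknown solution that uses a fraction $a$. As a function of $a$, it is concave, it is affine on $[1/2,1]$, and it ends at $\beta(\sigma,1)=1-\sigma$. Direct substitution shows that $\sigma=1-\rho(c)$ solves $\beta(\sigma,c)=c$.

Let $H\subsetneq\mathcal V$ and $M=\mathbf b(\mathcal V\setminus H)$. An integer $t$ is *admissible* if $(r-M)_+\le t\le\min\{r,\mathbf b(H)\}$. These are the possible values of $\mathbf x^*(H)$. For admissible $t$, let $\sigma(t)$ solve
$$t(1-\sigma)+M\,\beta\Big(\sigma,\frac{r-t}{M}\Big)=r.\tag{4}$$
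The left side is continuous in $\sigma$ and decreases strictly from at least $r$ to $0$, so the root exists and is unique. Define
$$\rho_H=1-\max_t\sigma(t).$$
Then $\rho_\varnothing=\rho(c)$. By concavity the left side of (4) is at most $N\beta(\sigma,c)$, so $\rho_H\ge\rho(c)$.

### 2.1 Prior Work

For set functions, the greedy algorithm has ratio $1-1/\mathrm e$ [6], and no larger constant is possible in general with polynomially many queries [7]. Much later work lowers the query cost at or near this ratio [9, 11, 19]. On the lattice, $1-1/\mathrm e-\varepsilon$ is achieved in polynomial time for DR-submodular functions [3, 4]. Soma et al. [5] obtained $1-1/\mathrm e$ without diminishing returns in pseudo-polynomial time.

The closest work is that of Filmus, Schwartz and Smal [2]. For set functions they obtain $1-(1-c)^{1/c}$ using the measured continuous greedy algorithm [8]. This guarantee transfers to DR-submodular functions by making $b_e$ copies of each element. Thus the first branch of $\rho$, as an achievable ratio, is theirs.

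They also prove an implicitly defined hardness bound, which matches their algorithm when $1/c$ is an integer. It equals $\rho(c)$ for $c\ge1/2$ and exceeds $\rho(c)$ at the remaining densities. Our results show that the algorithm had to be improved above $1/2$, and the hardness bound below $1/2$.

**Earlier techniques.** We use decreasing thresholds [9] and a one-pass estimate of the optimum [10, 11]. The random weights in Algorithm 1 resemble the perturbed greedy rule for online matching [12].

Algorithm 2 is a double greedy algorithm [13]. Niazadeh, Roughgarden and Wang [14] obtained its optimal unconstrained guarantee without diminishing returns, by a different selection rule. Analyses of double greedy with unequal weights appear in [15, 16]. Enforcing a budget by adjusting a price along a random order is familiar from online allocation [17].

The hardness proof uses the hidden-set method of [7, 18]. For $c>1/2$ it adapts the instance of [2].

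## 3 Our Algorithms

Fix $\delta\in(0,1/2]$. Coordinate $e$ is restricted to a set $\Lambda_e$ of *levels*, generated by
$$\ell_0=0,\qquad \ell_{j+1}=\min\{b_e,\ \ell_j+1+\lfloor\delta(\ell_j+cb_e)\rfloor\}.$$
Let $\hat{\mathbf x}$ be $\mathbf x^*$ rounded up to these levels. Since $\hat x_e-x^*_e\le\delta(x_e^*+cb_e)$,
$$f(\hat{\mathbf x})\ge\mathrm{OPT},\qquad \|\hat{\mathbf x}-\mathbf x^*\|_1\le2\delta r.\tag{5}$$

The first algorithm is meant for low density. Each copy has a weight, and a block of copies qualifies when its gain per unit of weight reaches the threshold. A qualifying block is bought with a small probability, and otherwise its weights rise. The expected weight of the unbought part of the optimum never grows. Yet few copies can be bought at low weight, so a scarce supply forces larger gains.

> **Algorithm 1.** *Input:* $\zeta\in(0,1]$ and initial weights $\mathbf z\in[\zeta,1]^{\mathcal V}$.
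>
> 1. Compute $U$ with $\mathrm{OPT}\le U\le12\,\mathrm{OPT}$ by Lemma 1. If $U=0$, return $\mathbf 0$.
> 2. Set $\mathbf x=\mathbf 0$, and $w(e,j)=z_e$ for $1\le j\le b_e$.
> 3. Let $\theta$ run through $(1-\delta)^iU/(\zeta r)$ for $i=0,1,\dots$, ending with the first value that is at most $\delta U/(24r)$. For each $\theta$, make one *pass*: for each $e$, and each $\ell\in\Lambda_e$ in increasing order, perform step 4.
> 4. While $\ell>x_e$ and $f(\mathbf x\vee\ell\mathbf 1_e)-f(\mathbf x)\ge\theta\sum_{x_e<j\le\ell}w(e,j)$, toss a coin. Heads has probability $\delta$, or probability $1$ if all weights in the sum equal $1$.
>    - On heads, set $x_e=\ell$. If now $\|\mathbf x\|_1>r-B$, return $\mathbf x$.
>    - On tails, set $w(e,j)=\min\{1,w(e,j)/(1-\delta)\}$ for $x_e<j\le\ell$.
> 5. After the last pass, return $\mathbf x$.

The second algorithm is meant for high density. It fixes one coordinate at a time in a lower and an upper vector. A price per copy rises when spending runs ahead of schedule.

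> **Algorithm 2.**
>
> 1. Set $\mathbf x=\mathbf 0$, $\mathbf y=\mathbf b$, $D=0$ and $F=f(\mathbf b)$.
> 2. For each $e$, in uniformly random order:
>    - Set $\lambda=(F/r)\min\{1,D_+/(\delta r)\}$ and draw $p$ uniformly from $[0,1]$.
>    - Let $\ell$ be the largest maximizer over $\Lambda_e$ of $pf(\mathbf x[e\leftarrow\ell])+(1-p)f(\mathbf y[e\leftarrow\ell])-\lambda\ell$.
>    - Set $x_e=y_e=\ell$, and add $\ell-cb_e$ to $D$.
> 3. If $\|\mathbf x\|_1>r$, trim $\mathbf x$ by Lemma 2. Return the result.

## 4 An Analysis

We first prove the approximation guarantees, then count queries, and finally show that the ratios are optimal.

### 4.1 Probabilistic Approximation Guarantees

The first two lemmas are standard.

**Lemma 1.** *With $\sum_e|\Lambda_e|$ queries one can compute $U$ such that $\mathrm{OPT}\le U\le12\,\mathrm{OPT}$.*

*Proof.* Start from $\mathbf y=\mathbf 0$ and scan the pairs $(e,\ell)$ with $0<\ell\in\Lambda_e$. Accept a pair, replacing $\mathbf y$ by $\mathbf y\vee\ell\mathbf 1_e$, if this gains at least $\ell f(\mathbf y)/r$. At the end, (1), (3) and (5) give
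$$\mathrm{OPT}\le(1+\|\hat{\mathbf x}\|_1/r)f(\mathbf y)\le3f(\mathbf y).$$

If the accepted levels sum to less than $r$, then $f(\mathbf y)\le\mathrm{OPT}$. Otherwise take the shortest suffix of accepted pairs whose levels sum to at least $r$, and let $\mathbf y'$ be the vector just before it. The acceptance rule gives $f(\mathbf y)-f(\mathbf y')\ge f(\mathbf y')$. The first pair of the suffix is feasible, and so is the join of the others. Hence $f(\mathbf y)-f(\mathbf y')\le2\,\mathrm{OPT}$ by (1), and $f(\mathbf y)\le4\,\mathrm{OPT}$. Take $U=3f(\mathbf y)$. ∎

**Lemma 2.** *Given $\mathbf x\preccurlyeq\mathbf b$ with $\|\mathbf x\|_1\ge r$, one can find with $n$ queries a feasible vector of value at least $f(\mathbf x)(r-B)/\|\mathbf x\|_1$.*

*Proof.* Insert the nonzero coordinates of $\mathbf x$ one at a time, and let $m_e$ be the gain of coordinate $e$. By (1), the restriction of $\mathbf x$ to a subset $A$ of its support has value at least $\sum_{e\in A}m_e$. Sort by decreasing $m_e/x_e$ and keep the longest feasible prefix. It has at least $r-B$ copies, and its average of $m_e/x_e$ per copy is at least $f(\mathbf x)/\|\mathbf x\|_1$. ∎

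**Lemma 3.** *Let $Z^1,\dots,Z^n$ be supermartingales over finitely many steps, with values in $[0,B]$ and deterministic initial values. Suppose each step changes at most one of them, whose index is determined by the past. Then $Z=\sum_eZ^e$ satisfies $\mathbb E\max_i(Z_i-Z_0)\le2\sqrt{2BZ_0}$.*

*Proof.* Let $X$ be the martingale with $X_0=0$ and increments $Z_{i+1}-\mathbb E_iZ_{i+1}$, where $\mathbb E_i$ conditions on the past. Then $Z_i-Z_0\le X_i$. Since $B-\mathbb E_iZ^e_{i+1}\ge B-Z^e_i\ge0$,
$$\operatorname{Var}_i(Z^e_{i+1})\le\mathbb E_i(B-Z^e_{i+1})^2-(B-Z^e_i)^2.$$
Only one summand changes at each step, so these conditional variances add. Telescoping gives
$$\mathbb EX_i^2\le\sum_e\big(B^2-(B-Z_0^e)^2\big)\le2BZ_0.$$
Doob's $L^2$ maximal inequality finishes the proof. ∎

**Lemma 4.** *Suppose $B\le\delta^2r$ and $\sum_eb_e(1-z_e)\le(1+2\delta)r$. Put*
$$S=\sum_eb_ez_e\ln(1/z_e),\qquad K^*=\sum_ez_ex_e^*.$$
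*Algorithm 1 returns a feasible vector of expected value at least $\big(1-\exp(-S/K^*)-16\delta/\zeta\big)\mathrm{OPT}$.*

*Proof.* A purchase adds at most $B$ copies and is made only when $\|\mathbf x\|_1\le r-B$, so the output is feasible. Assume $\mathrm{OPT}>0$. The weight of a copy never changes after it is bought, and the total number of tosses is bounded.

*Two supermartingales.* Define
$$\psi(w)=\int_w^1\Big(1-\frac{(1-\delta)w}{y}\Big)dy=1-w-(1-\delta)w\ln(1/w).$$
The integral shows that $\delta(1-w)\le\psi(w)\le1-w$. For $w'=\min\{1,w/(1-\delta)\}$ we have
$$\delta(1-w)+(1-\delta)\psi(w')\le\psi(w).\tag{6}$$
If $w'=1$, this is the lower bound just stated. Otherwise the right side minus the left side equals $w\big(\delta+(1-\delta)\ln(1-\delta)\big)\ge0$.

Consider the quantities
$$A^e=\sum_{x_e<j\le\hat x_e}w(e,j),\qquad C^e=\sum_{j\le x_e}\big(1-w(e,j)\big)+\sum_{x_e<j\le b_e}\psi(w(e,j)).$$
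Both lie in $[0,B]$, and both are supermartingales over the tosses. For $A^e$, a term involved in a toss vanishes with probability at least $\delta$, and otherwise grows by a factor of at most $1/(1-\delta)$. For $C^e$, use (6), and note that a forced head leaves $C^e$ unchanged.

Let $A=\sum_eA^e$ and $C=\sum_eC^e$. Let $K$ be the maximum of $A$ over the run, and $\xi$ the maximum of $C-C_0$. By (5) and the hypothesis,
$$\zeta r\le K^*\le A_0\le K^*+2\delta r,\qquad A_0\le K\le2r,\qquad C_0\le2r.$$
Lemma 3 therefore gives
$$\mathbb E[K-K^*]\le6\delta r,\qquad\mathbb E\xi\le4\delta r.\tag{7}$$

*Progress per unit of weight.* Let $R=(\mathrm{OPT}-f(\mathbf x))_+$. At the end of a completed pass with threshold $\theta$, we claim that
$$f(\mathbf x\vee\hat x_e\mathbf 1_e)-f(\mathbf x)\le\theta A^e\quad\text{for all }e.$$
This is clear if $x_e\ge\hat x_e$. Otherwise it held when the loop for level $\hat x_e$ ended. Since then only higher levels of $e$ were tested, so $x_e$ has not changed and its weights have not decreased. The marginal gain has not increased, by (1). This proves the claim.

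By (3), $R\le\theta K$ from the end of that pass onward. The first threshold is at least $\mathrm{OPT}/K$. Hence the current threshold is always at least $(1-\delta)R/K$, and buying a block of weight $\omega$ multiplies $R$ by at most $\exp(-(1-\delta)\omega/K)$. If $W$ is the total weight bought, then at the end
$$R\le\exp\big(-(1-\delta)W/K\big)\,\mathrm{OPT}.\tag{8}$$

*The weight bought.* Suppose the algorithm returns in step 4. Since $S\le\sum_eb_e(1-z_e)\le2r$,
$$C_0=\sum_eb_e(1-z_e)-(1-\delta)S\le r-S+4\delta r.$$
Therefore $W\ge\|\mathbf x\|_1-C\ge r-B-C_0-\xi\ge S-5\delta r-\xi$. As $W\le r$, we get $(1-\delta)W\ge S-6\delta r-\xi$.

On $y\ge0$, $k\ge\zeta r$, the function $\exp(-y/k)$ decreases in $y$, increases in $k$, and is $1/(\zeta r)$-Lipschitz in each variable. So (8) yields
$$\frac R{\mathrm{OPT}}\le\exp(-S/K^*)+\frac{6\delta r+\xi+K-K^*}{\zeta r}.$$
This also holds if the algorithm returns in step 5, because then $R\le K\delta U/(24r)\le\delta\,\mathrm{OPT}$. Take expectations and apply (7). ∎

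The next lemma describes one step of Algorithm 2. It assumes no concavity.

**Lemma 5.** *Let $g,o,h$ be real functions on a finite set $\Lambda$ of integers with minimum $0$ and maximum $b$. Suppose $g-o$ and $o-h$ are non-decreasing. For $p$ uniform in $[0,1]$, let $\ell=\ell(p)$ be the largest maximizer of $pg+(1-p)h$. Then for all $\ell^*\in\Lambda$ and $u\in[0,1]$,*
$$u^2\,\mathbb E[g(\ell)-g(0)]+(1-u)^2\,\mathbb E[h(\ell)-h(b)]+2u(1-u)\,\mathbb E[o(\ell)-o(\ell^*)]\ge0.$$

*Proof.* By adding constants, assume $g(0)=h(b)=0$. Let $\varphi(p)=\max_\Lambda(pg+(1-p)h)$ and $I=\int_0^1\varphi$. The function $\varphi$ is continuous and piecewise linear. Away from its breakpoints,
$$g(\ell(p))=\varphi(p)+(1-p)\varphi'(p),\qquad h(\ell(p))=\varphi(p)-p\varphi'(p).$$
Integration by parts gives, for $q\in[0,1]$,
$$\int_0^qg(\ell(p))\,dp=2\int_0^q\varphi+(1-q)\varphi(q)-\varphi(0),$$
$$\int_q^1h(\ell(p))\,dp=2\int_q^1\varphi+q\varphi(q)-\varphi(1).$$
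In particular, $\mathbb Eg(\ell)=2I-\varphi(0)$ and $\mathbb Eh(\ell)=2I-\varphi(1)$.

Since $g-h$ is non-decreasing, so is $\ell(p)$. Choose $q$ such that $\ell(p)\le\ell^*$ for $p<q$ and $\ell(p)>\ell^*$ for $p>q$. The difference $o(\ell^*)-o(\ell)$ is at most $g(\ell^*)-g(\ell)$ in the first range, and at most $h(\ell^*)-h(\ell)$ in the second. Thus
$$\begin{aligned}\mathbb E[o(\ell^*)-o(\ell)]&\le qg(\ell^*)+(1-q)h(\ell^*)-\big(2I+\varphi(q)-\varphi(0)-\varphi(1)\big)\\&\le\varphi(0)+\varphi(1)-2I.\end{aligned}$$
The expression in the lemma is therefore at least
$$2I-(2u-u^2)\varphi(0)-(1-u^2)\varphi(1).\tag{9}$$

If $j$ maximizes $h$, then $g(j)\ge h(j)-h(0)\ge0$, so $\varphi(p)\ge(1-p)\varphi(0)$. If $j$ maximizes $g$, then $h(j)\ge g(j)-g(b)\ge0$, so $\varphi(p)\ge p\varphi(1)$. Integrating the first bound over $[0,u]$ and the second over $[u,1]$ shows that (9) is non-negative. ∎

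**Lemma 6.** *If $c\ge1/2$ and $B\le\delta^2r$, then Algorithm 2 returns a feasible vector of expected value at least $(\rho(c)-15\delta)\mathrm{OPT}$.*

*Proof.* Let $u=\sqrt{1-\rho(c)}$ and $\gamma=2u(1-u)\le1/2$. The identity $\beta(u^2,c)=c$ reads $(1-u)^2+\gamma c=c$.

Let $\mathbf v$ agree with $\mathbf x$ on the processed coordinates and with $\hat{\mathbf x}$ on the rest, so that $\mathbf x\preccurlyeq\mathbf v\preccurlyeq\mathbf y$. The potential
$$\Phi=u^2f(\mathbf x)+(1-u)^2f(\mathbf y)+\gamma f(\mathbf v)$$
is initially at least $(1-u^2)\mathrm{OPT}=\rho(c)\mathrm{OPT}$. After step 2 it equals $f(\mathbf x)$.

Let $e_i,\lambda_i,\ell_i$ be the element, price and level of iteration $i$. Put $\Delta_i=\ell_i-cb_{e_i}$ and $d_e=\hat x_e-cb_e$. Condition on the past and on $e_i=e$. By (2), Lemma 5 applies with $\ell^*=\hat x_e$ to
$$g(\ell)=f(\mathbf x[e\leftarrow\ell])-\lambda_i\ell,\quad o(\ell)=f(\mathbf v[e\leftarrow\ell])-\lambda_i\ell,\quad h(\ell)=f(\mathbf y[e\leftarrow\ell])-\lambda_i\ell.$$
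It shows that the expected increase of $\Phi$ is at least
$$\lambda_i\,\mathbb E[\ell_i-(1-u)^2b_e-\gamma\hat x_e]=\lambda_i\,\mathbb E[\Delta_i-\gamma d_e].$$
Hence, before trimming,
$$\mathbb Ef(\mathbf x)\ge\rho(c)\mathrm{OPT}+\mathbb E\sum_i\lambda_i\Delta_i-\gamma\,\mathbb E\sum_i\lambda_id_{e_i}.\tag{10}$$
Both $\sum_i\Delta_i^2$ and $\sum_ed_e^2$ are at most $\sum_eb_e^2\le BN\le2\delta^2r^2$.

For the first sum in (10), define $\Psi$ by $\Psi(0)=0$ and $\Psi'(D)=(F/r)\min\{1,D_+/(\delta r)\}$. Then $\Psi'$ is $F/(\delta r^2)$-Lipschitz, and $\Psi(D)\ge FD_+/r-\delta F/2$. With the final value $D=\|\mathbf x\|_1-r$, telescoping gives
$$\sum_i\lambda_i\Delta_i\ge\Psi(D)-\frac F{2\delta r^2}\sum_i\Delta_i^2\ge\frac FrD_+-\frac32\delta F.$$

For the second sum, note that $\lambda_i\in[0,F/r]$ is determined by the past. Given the past, the mean of $d_{e_i}$ is the average of $d$ over the $m=n-i+1$ unprocessed elements. These form a uniformly random $m$-subset. By (5), the average has mean in $[0,2\delta r/n]$, and its variance is at most $\sum_ed_e^2/(nm)$. Therefore
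$$\mathbb E\sum_i\lambda_id_{e_i}\le\frac Fr\sum_{m=1}^n\Big(\frac{2\delta r}n+\frac{\sqrt2\,\delta r}{\sqrt{nm}}\Big)\le5\delta F.$$

By Lemma 2, trimming loses at most $F(D_++B)/r\le FD_+/r+\delta F$. Substituting into (10), the expected output value is at least $\rho(c)\mathrm{OPT}-5\delta F$. Finally, Lemma 2 applied to $\mathbf b$ gives $F\le\mathrm{OPT}\cdot N/(r-B)\le3\,\mathrm{OPT}$. ∎

In the next two theorems, $\varepsilon,\eta\in(0,1)$.

**Theorem 1.** *Let $f$ be monotone and lattice submodular, and let $B\le(\varepsilon/64)^2r$. There is a randomized algorithm that achieves the ratio $\rho(c)-\varepsilon$ with probability at least $1-\eta$, within the query bound of Proposition 1.*

*Proof.* Set $\delta=\varepsilon/64$. If $c>1/2$, use Algorithm 2. Otherwise use Algorithm 1 with $\zeta=1/2$ and $z_e=1-c$ for all $e$. Then $\sum_eb_e(1-z_e)=r$ and $\exp(-S/K^*)=(1-c)^{1/c}$.

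By Lemmas 4 and 6, the expected ratio is at least $\rho(c)-\varepsilon/2$. The ratio never exceeds $1$, so it is at least $\rho(c)-\varepsilon$ with probability at least $\varepsilon/2$. Return the best of $\lceil(2/\varepsilon)\ln(1/\eta)\rceil$ independent runs. ∎

**Theorem 2.** *Let $f$ be monotone and DR-submodular, let $\mathbf b$ and $r$ be arbitrary, and let $H\subsetneq\mathcal V$. There is a randomized algorithm that achieves the ratio $\rho_H-\varepsilon$ with probability at least $1-\eta$, within the query bound of Proposition 1. For $H=\varnothing$ this ratio is $\rho(c)-\varepsilon$.*

*Proof.* Set $\delta=\varepsilon^3/1200$. As above, it suffices to obtain the expected ratio $\rho_H-\varepsilon/2$.

*Small budgets.* Suppose $r<\delta^{-2}$. If $M\le\delta^{-3}$, examine all vectors in the box, of which there are at most $(r+1)^{|H|}2^M$. Otherwise $r/M<\delta$ and $t=0$ is admissible, so
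$$\rho_H\le\rho(r/M)\le1-1/\mathrm e+\delta.$$
The last step uses $-\ln(1-a)/a\le1+a$ for $a\le1/2$. In this case it suffices to add one best copy at a time, which gives $1-1/\mathrm e$ with $nr$ queries [6].

*Large budgets.* Suppose $r\ge\delta^{-2}$, and put $\sigma=\max\{\varepsilon/4,1-\rho_H\}$. For every admissible $t$, the left side of (4) at this $\sigma$ is at most $r$.

For each $\mathbf v\in\prod_{e\in H}\Lambda_e$ such that $t=\min\{r,\|\mathbf v\|_1\}$ is admissible, do the following, and return the best result.

1. Replace the capacities on $H$ by $\mathbf v$, dropping coordinates of capacity zero.
2. Split each coordinate into at most $3\delta^{-2}$ pieces of capacity at most $\lfloor\delta^2r\rfloor$. Evaluate $f$ on the sums of the pieces. This preserves monotonicity and DR-submodularity.
3. Let $a=(r-t)/M$. If $a>1/2$, run Algorithm 2. Otherwise run Algorithm 1 with $\zeta=\sigma$, with initial weight $\sigma$ on pieces from $H$ and $\sigma^a$ on all other pieces.

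Consider the choice where $\mathbf v$ is the restriction of $\hat{\mathbf x}$ to $H$. Then $\mathbf x^*$ remains feasible. With $t^*=\mathbf x^*(H)$, (5) gives
$$t^*\le t\le\|\mathbf v\|_1\le t^*+2\delta r.$$
In particular, $t$ is admissible.

If $a>1/2$, then $t=\|\mathbf v\|_1$, and the new density is $c'=r/(t+M)\ge1/2$. Since $\beta(\sigma,\cdot)$ is affine on $[1/2,1]$, the left side of (4) equals $(t+M)\beta(\sigma,c')$. Thus $\beta(\sigma,c')\le c'$, which means $\rho(c')\ge1-\sigma$. Lemma 6 gives the expected ratio $1-\sigma-15\delta$.

If $a\le1/2$, the hypothesis of Lemma 4 holds because $\|\mathbf v\|_1(1-\sigma)+M(1-\sigma^a)\le r+2\delta r$. Moreover $K^*=\sigma t^*+\sigma^a(r-t^*)\ge\sigma r$, and
$$S=\ln(1/\sigma)\big(\sigma\|\mathbf v\|_1+\sigma^a(r-t)\big)\ge\ln(1/\sigma)\,(K^*-2\delta r).$$
Hence $S/K^*\ge\ln(1/\sigma)-2\delta/\sigma^2$. As $S\ge0$, it follows that $\exp(-S/K^*)\le\sigma+2\delta/\sigma^2$. Lemma 4 gives the expected ratio $1-\sigma-18\delta/\sigma^2$.

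In both cases the expected ratio is at least $1-\sigma-\varepsilon/4\ge\rho_H-\varepsilon/2$. ∎

### 4.2 Bounding the Number of Oracle Calls

**Proposition 1.** *On every execution, the algorithm of Theorem 1 makes*
$$O\big(n\varepsilon^{-3}\log(2/\varepsilon)\log(2/c)\log(2/\eta)\big)$$
*queries. The algorithm of Theorem 2 makes at most $n\,(C_\varepsilon\log(2/c))^{|H|+1}\log(2/\eta)$ queries, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Except at the last level, $\ell_j+cb_e$ grows by a factor of at least $1+\delta$ per level. It starts at $cb_e$ and never exceeds $(1+c)b_e$. Hence $|\Lambda_e|=O(\delta^{-1}\log(2/c))$.

Algorithm 1 makes $O(\delta^{-1}\log(1/(\delta\zeta)))$ passes. A pass needs one query per level, since tails do not change $\mathbf x$. Algorithm 2 makes at most $2\sum_e|\Lambda_e|+n+1$ queries. Multiplying by the number of repetitions gives the first bound.

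Theorem 2 tries at most $\prod_{e\in H}|\Lambda_e|$ instances. Each has at most $3n\delta^{-2}$ coordinates and density at least $c$. This gives the second bound, which also covers the two small-budget cases. ∎

### 4.3 Optimality of the Ratios

**Lemma 7.** *Let $0<a\le1/2$ and $k=1/a$. On $\mathbb R^2$ define*
$$G(p,q)=\begin{cases}(ap+(1-a)q)_+^k,&p\ge q,\\ p_+\,q_+^{k-1},&p\le q.\end{cases}$$
*For every $h>0$, the differences $G(p,q)-G(p-h,q)$ and $G(p,q)-G(p,q-h)$ are non-negative and non-decreasing in both $p$ and $q$.*

*Proof.* The function $G$ is continuous, and it is piecewise $C^1$ on each axis-parallel line. With $m=ap+(1-a)q$, its left partial derivatives are
$$(\partial_pG,\partial_qG)=\begin{cases}\big(m_+^{k-1},\ (k-1)m_+^{k-1}\big),&p\ge q,\\ \big(q^{k-1},\ (k-1)pq^{k-2}\big),&0<p\le q,\\ (0,0),&p\le\min\{0,q\}.\end{cases}$$
Because $k\ge2$, both are non-negative and non-decreasing in each variable on each of the half-planes $p\ge q$ and $p\le q$. The formulas agree on $p=q$, so the same holds on the whole plane. Integrate over an interval of length $h$. ∎

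The exponent $k$ need not be an integer. The requirement $k\ge2$ is the reason that $\rho$ changes form at $c=1/2$.

**Theorem 3.** *Fix $\mathbf b$, $r$, $H\subsetneq\mathcal V$ and $\varepsilon\in(0,1)$, and let $B_H=\max_{e\notin H}b_e$. For every randomized algorithm making at most $\tau$ queries, there is a monotone DR-submodular function on which it achieves the ratio $\rho_H+\varepsilon$ with probability at most*
$$(\tau+2)\exp\Big(-\frac{\varepsilon^4r}{48B_H}\Big).$$

*Proof.* We may assume $\rho_H+\varepsilon\le1$, so that $\sigma=1-\rho_H\ge\varepsilon$. Choose an admissible $t$ with $\sigma(t)=\sigma$, and let $a_0=(r-t)/M$. Since $\sigma>0$, equation (4) forces $0<a_0<1$.

*Parameters.* If $a_0\le1/2$, set $a=a_0$ and $L=M$. Otherwise set $a=1/2$ and $L=2(1-a_0)M$. Put $T=t+M-L$ and $s=aL$, which are integers. Equation (4), together with the affine form of $\beta$ in the second case, gives
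$$T+s=r,\qquad T(1-\sigma)+L(1-\sigma^a)=r.\tag{11}$$
Since $1-\sigma^a\le a\ln(1/\sigma)\le a/\sigma$, we get $r\le r(1-\sigma)+s/\sigma$. Hence $s\ge\varepsilon^2r$.

Let $\gamma=\varepsilon/4$ and $\pi=\exp(-\gamma^2s/(3B_H))$. It suffices to bound the success probability by $(\tau+2)\pi$. We may assume $B_H\le\gamma s$, since otherwise $\pi>1/2$.

*The instance.* Fix $J\subseteq\mathcal V\setminus H$ with $L-B_H<\mathbf b(J)\le L$. The capacity outside $J$ is at least $T$. Let $O$ contain each element of $J$ independently with probability $a$. Define
$$p(\mathbf x)=1+\gamma-\frac{\mathbf x(O)}s,\qquad q(\mathbf x)=1-\frac{\mathbf x(J\setminus O)+\gamma s}{L-s},\qquad\omega=\frac s{\sigma^{1-a}},$$
$$f_O(\mathbf x)=\min\{\mathbf x(\mathcal V\setminus J),T\}+\omega\big(1-G(p(\mathbf x),q(\mathbf x))\big).$$
By Lemma 7, $f_O$ is monotone and DR-submodular.

We have $ap+(1-a)q=1-\mathbf x(J)/L$. Call $\mathbf x$ *typical* if $\mathbf x(O)\le a\,\mathbf x(J)+\gamma s$, which is equivalent to $p\ge q$. On typical vectors, including $\mathbf 0$, the function $f_O$ equals
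$$\bar f(\mathbf x)=\min\{\mathbf x(\mathcal V\setminus J),T\}+\omega\big(1-(1-\mathbf x(J)/L)^{1/a}\big).$$
This function does not depend on $O$. In particular, $f_O(\mathbf 0)=0$.

*Typical solutions.* The second term of $\bar f$ is concave in $\mathbf x(J)$. At $\mathbf x(J)=L(1-\sigma^a)$ it has value $\omega(1-\sigma)$ and slope $1$. By the tangent bound and (11), every feasible $\mathbf x$ satisfies
$$\bar f(\mathbf x)\le\|\mathbf x\|_1+\omega(1-\sigma)-L(1-\sigma^a)\le\rho_H(T+\omega).\tag{12}$$

*The optimum.* For fixed $\mathbf x\preccurlyeq\mathbf b$, the variable $\mathbf x(O)$ is a sum of independent terms in $[0,B_H]$, with mean $a\,\mathbf x(J)\le s$. By Bernstein's inequality, a deviation of more than $\gamma s$ in a given direction has probability at most $\pi$. Hence, with probability at least $1-\pi$,
$$\mathbf b(O)\ge s-B_H-\gamma s\ge(1-2\gamma)s.$$
On this event, select $T$ copies outside $J$ and $\min\{s,\mathbf b(O)\}$ copies in $O$. This vector is feasible and has $G(p,q)\le G(3\gamma,1)=3\gamma$. So
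$$\mathrm{OPT}\ge(1-3\gamma)(T+\omega).\tag{13}$$

*Indistinguishability.* Fix the random bits of the algorithm and run it on $\bar f$. Its queries and its output are at most $\tau+1$ vectors that do not depend on $O$. With probability at least $1-(\tau+2)\pi$, all of them are typical and (13) holds. The run on $f_O$ is then identical. By (12) and (13), its ratio is at most $\rho_H/(1-3\varepsilon/4)<\rho_H+\varepsilon$. Averaging over the random bits and then fixing $O$ proves the theorem. ∎

For equal capacities and $H=\varnothing$, we have $r/B_H=cn$, so beating $\rho(c)$ by a constant takes exponentially many queries in $n$.

For general capacities, choose $m\ge1$ and let $H=\{e:b_e>r/m\}$, assuming $H\ne\mathcal V$. Then $|H|\le m/c$. For fixed $c$ and $\varepsilon$, the ratio $\rho_H-\varepsilon$ is achieved with $n\,2^{O(m)}$ queries, while $\rho_H+\varepsilon$ needs $2^{\Omega(m)}$.

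**Remark.** The capacity condition in Theorem 1 cannot simply be dropped. Take the instance above with unit capacities, $H=\varnothing$, a small density $c_0$ and budget $r_0$. Divide $f_O$ by $\omega$, so that its values lie in $[0,1]$. Add a coordinate of capacity $b_0$ that contributes $1/\mathrm e$ when full and nothing otherwise, and set $r=r_0+b_0$. The result is monotone and lattice submodular.

Every typical feasible vector now has value at most $\rho(c_0)+1/\mathrm e$, while (13) gives $\mathrm{OPT}\ge1-3\gamma+1/\mathrm e$. As $c_0,\gamma\to0$, the quotient tends to $\mathrm e/(\mathrm e+1)<3/4$. Yet the density tends to $1$ as $b_0\to\infty$.

## 5 Numerical Results

The table evaluates the guarantees for DR-submodular functions, omitting the $\varepsilon$ terms. Its entries come from the formulas, and no experiments were run.

| Density $c$ | 0.1 | 0.4 | 0.5 | 0.6 | 0.75 | 0.9 |
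|---|---|---|---|---|---|---|
| Lattice algorithms [1, 3] | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| Algorithm of [2] | 0.651 | 0.721 | 0.750 | 0.783 | 0.843 | 0.923 |
| Optimal ratio $\rho(c)$ | 0.651 | 0.721 | 0.750 | **0.798** | **0.866** | **0.938** |

A single large capacity can change the threshold considerably. Suppose one element has capacity $r$ and $r$ further elements have capacity $1$. Then $c=1/2$ and $\rho(c)=0.75$. With $H$ consisting of the first element, solving (4) numerically gives the optimal ratio $\rho_H\approx0.826$ for large $r$.

## 6 Conclusion and Future Work

At density $c$, the constant $1-1/\mathrm e$ in the theorem of [1] can be replaced by $\rho(c)$, and by no larger constant with polynomially many queries. For fixed density and accuracy, linearly many queries suffice.

Two questions remain open here. The first is whether a deterministic algorithm can approach $\rho(c)$ with linearly many queries. The second is the optimal ratio when large capacities are present and diminishing returns fail.
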